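\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Null}{\operatorname{Null}}

\title{Exact Primal-Dual First Order Algorithms with Any Number of Primal Steps:
Tight Linear Rates and Optimal Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of agents has to minimize a sum of smooth strongly convex functions. Mansoori and Wei proved linear convergence of a primal-dual method that takes $T$ primal steps per dual step and uses one gradient in all of them. Their stepsizes are small, and their rate does not improve in order with $T$. We extend their theorem to larger stepsizes and to inner loops in which gradients and messages are refreshed with arbitrary periods. The primal stepsize is then limited by the age of the information in use, and not by $T$. Let $\kappa$ and $\chi$ be the condition numbers of the functions and of the network. With $S$ gradient evaluations and $P$ communication rounds per iteration, the method needs $O\big((1+\kappa/S+\sqrt{\kappa\chi/P})\log(1/\varepsilon)\big)$ iterations, and we give matching examples. In particular, a fixed number of plain local gradient steps per round attains the optimal communication complexity $O(\sqrt{\kappa\chi}\log(1/\varepsilon))$ for all $\kappa$ and $\chi$. No randomization, momentum step, Chebyshev acceleration or proximal subproblem is used.
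\end{abstract}

\section{Introduction}

Consider $n\ge2$ agents, placed at the vertices of a connected undirected graph $\mathcal G(\mathcal V,\mathcal E)$, that seek
\begin{equation}\label{eq:main}
\tilde x^*=\mathop{\rm argmin}_{\tilde x\in\mathbb R^d}\ \sum_{i=1}^n f_i(\tilde x).
\end{equation}
The function $f_i$ is private to agent $i$, and messages travel only along edges. Giving each agent its own copy of the variable turns \eqref{eq:main} into the consensus problem
\begin{equation}\label{eq:cons}
\min_{x_1,\dots,x_n}\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_i=x_j\quad\forall (i,j)\in\mathcal E .
\end{equation}
We take the $f_i$ to be $m$-strongly convex with $L$-Lipschitz gradients. We write $\kappa=L/m$, and $\chi$ for the ratio of the largest to the smallest nonzero eigenvalue of the graph Laplacian. Complexity bounds in this section omit the factor $\log(1/\varepsilon)$.

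One family of methods for \eqref{eq:cons} alternates a single primal gradient step on an augmented Lagrangian with a dual step. It includes EXTRA \cite{extra} and DIGing \cite{diging}. Stepsize conditions for such methods appear in \cite{alghunaim,liyan}, the bound $O(\kappa+\chi)$ for EXTRA in \cite{lilin}, and exact worst-case rates for gradient tracking in \cite{tian}. A related method matches the rate of centralized gradient descent when $\chi<\kappa/2$ \cite{ozaslan}. All of these bounds are at least of order $\kappa$. The lower bounds for general first order methods are $\Omega(\sqrt{\kappa\chi})$ communication rounds and $\Omega(\sqrt\kappa)$ gradients \cite{scaman}. They are attained in \cite{kovalev} by adding Nesterov and Chebyshev acceleration.

A second family moves toward the method of multipliers \cite{hestenes} by taking several primal steps per dual step. Linear convergence is shown in \cite{jakovetic} when the inner loop is long enough. Mansoori and Wei \cite{mw} allow any number $T$ of inner steps, with a communication at each step and one gradient for the whole loop. Let $A$ be the incidence matrix, $B$ the augmentation matrix, and $\rho(\cdot)$ the largest eigenvalue. The main theorem of \cite{mw} gives linear convergence when the primal and dual stepsizes $\alpha,\beta>0$ satisfy, for some $\eta_0>0$,
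\begin{equation}\label{eq:old}
\beta\rho(A'A)<2m-\eta_0,\qquad
\alpha\rho(B)<1-\Big(\frac{L^2}{L^2+\eta_0\rho(B)}\Big)^{1/T}.
\end{equation}
That paper asks whether extra primal steps bring the performance closer to that of the method of multipliers, and whether gradients or messages should be renewed during these steps. Its sequel \cite{flexpd} calls the method FlexPD-C and proves linear convergence of two variants with fresh gradients, FlexPD-F and FlexPD-G. The analysis of FlexPD-F there charges an expansion factor to each of the first $T-1$ steps and gains only from the last one.

Gradient steps between communications have also been studied as local training. For a fixed number $T$ of plain local steps on general smooth strongly convex functions, the analyses in \cite{scaffold,led} use stepsizes $O(1/(TL))$ and need at least order $\kappa$ rounds. ProxSkip \cite{proxskip} uses the stepsize $1/L$ and reaches $O(\sqrt{\kappa\chi})$ rounds in expectation when $\chi\le\kappa$. Its proof relies on a random, geometrically distributed number of local steps. The methods of \cite{sadiev,grudzien} accelerate communication with a deterministic inner loop, which must solve a proximal subproblem to a prescribed accuracy.

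We prove one theorem that covers FlexPD-C, FlexPD-F, FlexPD-G and the schedules between them, with an explicit rate. It has the following consequences.
\begin{itemize}
\item It contains the whole stepsize region \eqref{eq:old}. For the algorithm of \cite{mw} it gives $O(\kappa+\sqrt{\kappa\chi/T})$ iterations. Under \eqref{eq:old}, with $B$ a multiple of $A'A$, the worst case is $\Omega(\kappa^2+\kappa\chi)$ for every $T$.
\item With fresh gradients and messages, the stepsizes $\alpha\le1/(L+\rho(B))$ and $\beta A'A\preceq mI+B$ give linear convergence for every $T$.
\item With $S$ gradients and $P$ communication rounds per iteration, it gives $O(1+\kappa/S+\sqrt{\kappa\chi/P})$ iterations. Together with our lower bounds, this answers the two questions of \cite{mw}.
\item For $P=1$ and $S=\lceil\sqrt{\kappa/\chi}\,\rceil$ it gives the optimal $O(\sqrt{\kappa\chi})$ communication rounds. To our knowledge, this is the first such guarantee for a fixed number of plain local gradient steps on non-quadratic functions. When $\kappa\gg\chi$, no tuning achieves it with one gradient per iteration.
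\end{itemize}
The number of gradient evaluations stays at least of order $\kappa$, so we do not match \cite{kovalev} in that measure.

Section II states the algorithm and Section III proves the convergence theorem. Section IV gives the matching examples, and Section V closes with the limits of the results.

\section{Algorithm Development}

Stack the local copies in $x\in\mathbb R^{nd}$ and write \eqref{eq:cons} as
\[
\min_x\ f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad Ax=0 .
\]
Here $A$ is the edge-node incidence matrix, possibly with positive edge weights. Matrices act blockwise on stacked vectors, a prime denotes the transpose, and $\norm{w}_M^2=w'Mw$. We write $s(\cdot)$ for the smallest nonzero eigenvalue, so that $\chi=\rho(A'A)/s(A'A)$. The augmented Lagrangian is
\[
\mathcal L(x,\lambda)=f(x)+\lambda'Ax+\tfrac12x'Bx .
\]
Two assumptions are in force throughout. Both are slightly weaker than those of \cite{mw}.

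\begin{assumption}\label{as:f}
Each $f_i$ is $m$-strongly convex, with $m>0$, and has an $L_i$-Lipschitz gradient, with $L_i\le L$.
\end{assumption}

\begin{assumption}\label{as:B}
The matrix $B$ is symmetric positive semidefinite, $\Null(A)\subseteq\Null(B)$, and $B_{ij}=0$ whenever $i\ne j$ are not neighbors.
\end{assumption}

A primal gradient step on $\mathcal L$ has two costly parts. The term $\nabla f(x)$ costs a gradient evaluation, and the term $Bx$ costs a communication round. Algorithm~\ref{alg} stores both. Agent $i$ renews its gradient every $p_i$ steps and the network renews $Bx$ every $q$ steps, where $p_i,q\in\{1,\dots,T\}$ are arbitrary. We put $p=\min_{1\le i\le n}p_i$.

\begin{algorithm}[ht]
\caption{Primal-dual method with refresh periods $p_1,\dots,p_n$ and $q$}\label{alg}
\begin{algorithmic}
\State Choose $x^0$ and $\alpha,\beta>0$, and set $\lambda^0=0$.
\For{$k=0,1,\dots$}
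  \State $x^{k,0}=x^k$
  \For{$t=0,\dots,T-1$, at all agents $i$ in parallel}
    \State if $p_i$ divides $t$, set $g_i=\nabla f_i(x_i^{k,t})$
    \State if $q$ divides $t$, set $h_i=\sum_jB_{ij}x_j^{k,t}$
    \State $x_i^{k,t+1}=x_i^{k,t}-\alpha\big(g_i+h_i+[A'\lambda^k]_i\big)$
  \EndFor
  \State $x^{k+1}=x^{k,T}$
  \State $\lambda^{k+1}=\lambda^k+\beta Ax^{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

The choice $p_i=T$, $q=1$ is the algorithm of \cite{mw}. The choice $p_i=q=1$ is FlexPD-F, and $p_i=1$, $q=T$ is FlexPD-G \cite{flexpd}. Both ends of an edge keep a copy of its multiplier, so one exchange of $x^{k+1}$ serves both the dual update and step $t=0$ of the next iteration. An iteration therefore costs $\lceil T/q\rceil$ communication rounds, and $\lceil T/p_i\rceil$ gradients at agent $i$.

Let $x^*$ consist of $n$ copies of $\tilde x^*$. The vector $\nabla f(x^*)$ is orthogonal to $\Null(A)$. Hence there is a unique $\lambda^*$ in the range of $A$ with $\nabla f(x^*)+A'\lambda^*=0$. Every $\lambda^k$ lies in that range as well.

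\section{Convergence Analysis}

The stepsize conditions involve a number $\omega\ge0$ and a margin $\eta\in(0,1)$, neither of which appears in the algorithm. Define
\[
c(l)=\frac l2\Big(1+\frac{l}{2\omega+1}\Big),\qquad K=\beta A'A .
\]
The conditions are
\begin{gather}
\alpha\Big(\max_{1\le i\le n}L_i\,c(p_i)+\rho(B)\,c(q)\Big)\le1,\label{eq:S1}\\
(T+2\omega)K\preceq(1-\eta)\big((T+p)\,mI+(T+q)B\big).\label{eq:S2}
\end{gather}
For example, $\omega=T/2$ gives $c(l)\le l$ for $l\le T$. Both conditions then hold with $\eta=1/2$ if
\begin{equation}\label{eq:simple}
\alpha\Big(\max_{1\le i\le n}p_iL_i+q\rho(B)\Big)\le1,\qquad 4\beta A'A\preceq mI+B .
\end{equation}
The rate is expressed through
\begin{equation}\label{eq:delta}
\mu=\Big(\frac1{\alpha Tm}+1+\frac\omega T\Big)^{-1},\qquad
\sigma=\min_{0\ne y\perp\Null(A)}\frac{y'Ky}{y'(LI+B)y},\qquad
\delta=\min\{\mu,\sigma\}.
\end{equation}

Lemma~\ref{lem:inner} bounds the effect of a whole inner loop. Lemma~\ref{lem:U} combines it with the dual step and produces a decrease proportional to the primal error. Lemma~\ref{lem:X} does the same for the dual error, and Theorem~\ref{thm:main} adds the two.

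Three ingredients are borrowed. The time-weighted potential for gradient descent is classical \cite{bansal}. The augmented Lagrangian is used as part of a potential in nonconvex analyses such as \cite{hong}. Primal-dual cross terms appear in Lyapunov functions such as that of \cite{quli}. Here we apply the first to the outdated linear models that the algorithm actually uses, and we start its clock at $\omega$ instead of zero. This gives the early inner steps enough weight to pay for outdated information, however long the loop is.

Fix an iteration $k$ and write
\[
u=x^k-x^*,\quad v=\lambda^k-\lambda^*,\quad u_t=x^{k,t}-x^*,\quad \Delta_t=u_{t+1}-u_t .
\]
A superscript $+$ denotes the value at iteration $k+1$. Thus $u^+=u_T$ and $v^+=v+\beta Au^+$. For $w=(w_1,\dots,w_n)\in\mathbb R^{nd}$ let
\[
F_0(w)=\tfrac12w'Bw,\qquad
F_i(w)=f_i(\tilde x^*+w_i)-f_i(\tilde x^*)-\nabla f_i(\tilde x^*)'w_i\quad(1\le i\le n),
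\]
and let $F=\sum_{j=0}^nF_j$. Each $F_j$ is convex, and
\begin{equation}\label{eq:Fbounds}
\tfrac12\norm{w}^2_{mI+B}\le F(w)\le\tfrac12\norm{w}^2_{LI+B}.
\end{equation}
The function that the inner loop tries to decrease is
\[
\Phi(w)=\mathcal L(x^*+w,\lambda^k)-f(x^*)=F(w)+v'Aw .
\]

Put $p_0=q$. For $0\le j\le n$ and $0\le t<T$, the last refresh of $\nabla F_j$ took place at time $a_j(t)=p_j\lfloor t/p_j\rfloor$. We also set $a_j(T)=T$. For $0\le t\le T$ define the affine function
\[
\ell_t(w)=\sum_{j=0}^n\Big[F_j(u_{a_j(t)})+\nabla F_j(u_{a_j(t)})'(w-u_{a_j(t)})\Big]+v'Aw .
\]
By convexity $\ell_t\le\Phi$. Moreover $\ell_0(u_0)=\Phi(u)$ and $\ell_T(u_T)=\Phi(u^+)$. The primal update reads $\Delta_t=-\alpha\nabla\ell_t$. With $R_t=-\ell_t(0)$, this gives
\begin{equation}\label{eq:ell}
\ell_t(w)=-R_t-\tfrac1\alpha\Delta_t'w\qquad(0\le t<T).
\end{equation}
The number $R_t$ is the sum over $j$ of $\nabla F_j(w)'w-F_j(w)$ at $w=u_{a_j(t)}$. This term equals $\frac12\norm{w}_B^2$ for $j=0$, and it is at least $\frac m2\norm{w_j}^2$ for $j\ge1$. Since $a_j(t)=0$ for $t<p_j$, we obtain
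\begin{equation}\label{eq:R}
R:=\sum_{t=0}^{T-1}R_t\ \ge\ \tfrac12\,u'(p\,mI+qB)u\ \ge\ 0 .
\end{equation}

\begin{lemma}\label{lem:inner}
If \eqref{eq:S1} holds, then
\[
\frac1{2\alpha}\norm{u^+}^2+(T+\omega)\Phi(u^+)\le\frac1{2\alpha}\norm{u}^2+\omega\Phi(u)-R .
\]
\end{lemma}

\begin{proof}
Let
\[
W_t=\frac1{2\alpha}\norm{u_t}^2+(t+\omega)\ell_t(u_t),\qquad
J_t=\ell_t(u_t)-\ell_{t-1}(u_t),\qquad \theta_t=t+\omega+\tfrac12 .
\]
The claim is that $W_T\le W_0-R$. By \eqref{eq:ell},
\[
\frac{\norm{u_{t+1}}^2-\norm{u_t}^2}{2\alpha}=-R_t-\ell_t(u_{t+1})-\frac{\norm{\Delta_t}^2}{2\alpha},
\qquad
\ell_t(u_{t+1})=\ell_t(u_t)-\frac{\norm{\Delta_t}^2}{\alpha}.
\]
Hence $W_{t+1}-W_t=-R_t-\theta_t\norm{\Delta_t}^2/\alpha+(t+1+\omega)J_{t+1}$. Summation gives the identity
\begin{equation}\label{eq:identity}
W_T-W_0=-R-\frac1\alpha\sum_{t=0}^{T-1}\theta_t\norm{\Delta_t}^2+\sum_{t=1}^T(t+\omega)J_t .
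\end{equation}

It remains to bound the last sum. Let $H_0=B$. For $i\ge1$, let $H_i$ be $L_i$ times the projection onto the variables of agent $i$. For each $j$, split $\{0,\dots,T-1\}$ into the maximal blocks $\{a,\dots,e-1\}$ on which $a_j(\cdot)$ is constant. Such a block has length $l=e-a\le p_j$. The linear model of $F_j$ changes only at the ends of these blocks. At time $e$ its contribution to $J_e$ is
\[
F_j(u_e)-F_j(u_a)-\nabla F_j(u_a)'(u_e-u_a)
\le\frac12\Big\lVert\sum_{t=a}^{e-1}\Delta_t\Big\rVert_{H_j}^2
\le\frac12\Big(\sum_{t=a}^{e-1}\frac1{\theta_t}\Big)\sum_{t=a}^{e-1}\theta_t\norm{\Delta_t}_{H_j}^2 ,
\]
by smoothness and the Cauchy--Schwarz inequality. We have $e+\omega=\theta_t+(e-t-\frac12)$ and $\theta_t\ge\omega+\frac12$. Also $\sum_{t=a}^{e-1}(e-t-\frac12)=l^2/2$. Therefore
\[
\frac{e+\omega}2\sum_{t=a}^{e-1}\frac1{\theta_t}\le\frac l2+\frac{l^2}{2(2\omega+1)}=c(l)\le c(p_j).
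\]
Adding over all blocks and all $j$ yields
\[
\sum_{t=1}^T(t+\omega)J_t\le\sum_{t=0}^{T-1}\theta_t\,\Delta_t'\Big(\sum_{j=0}^nc(p_j)H_j\Big)\Delta_t .
\]
By \eqref{eq:S1}, the matrix in parentheses is at most $I/\alpha$. The claim now follows from \eqref{eq:identity}.
\end{proof}

We measure the error by $E=E_x+E_\lambda$, where
\[
E_x=\frac1{2\alpha}\norm{u}^2+(T+\omega)F(u),\qquad E_\lambda=\frac T{2\beta}\norm{v}^2 .
\]

\begin{lemma}\label{lem:U}
Suppose that \eqref{eq:S1} and \eqref{eq:S2} hold, and let
$U=E+\omega\,v'Au-(\frac T2+\omega)\norm{u}_K^2$. Then
\[
U^+\le U-\eta\,(\mu E_x+R)\qquad\text{and}\qquad |U-E|\le(1-\eta/2)E .
\]
\end{lemma}

\begin{proof}
Substituting $v^+=v+\beta Au^+$ cancels the terms in $\norm{u^+}_K^2$ and leaves
\[
U^+=\frac1{2\alpha}\norm{u^+}^2+(T+\omega)\Phi(u^+)+E_\lambda .
\]
By Lemma~\ref{lem:inner},
\[
U^+\le\frac1{2\alpha}\norm{u}^2+\omega\Phi(u)+E_\lambda-R
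=U-TF(u)-R+\Big(\frac T2+\omega\Big)\norm{u}_K^2 .
\]
By \eqref{eq:S2}, \eqref{eq:Fbounds} and \eqref{eq:R}, the last term is at most $(1-\eta)(TF(u)+R)$. By \eqref{eq:Fbounds} we also have $E_x\le(\frac1{\alpha m}+T+\omega)F(u)$, that is, $TF(u)\ge\mu E_x$. This proves the first inequality.

For the second, note that $(T+\omega)^2=T(T+2\omega)+\omega^2$. Hence for $1\le l\le T$,
\[
\frac{(T+\omega)^2}{T(T+2\omega)}\,(T+l)
\le T+l+\frac{2\omega^2}{l+2\omega}
=T+\omega+\frac l2\Big(1+\frac l{l+2\omega}\Big)
\le T+\omega+c(l).
\]
We use this with $l=p$ and $l=q$ in \eqref{eq:S2}. Since \eqref{eq:S1} implies $c(p)mI+c(q)B\preceq I/\alpha$, we get
\[
\frac{(T+\omega)^2}{2T}\norm{u}_K^2
\le(1-\eta)\Big(\frac{T+\omega}2\norm{u}^2_{mI+B}+\frac1{2\alpha}\norm{u}^2\Big)\le(1-\eta)E_x .
\]
Let $\xi=\sqrt{1-\eta}$. Young's inequality gives $\omega|v'Au|\le\xi E_\lambda+\frac{\omega^2}{2T\xi}\norm{u}_K^2$. As $\xi\le1$, it follows that
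\[
|U-E|\le\xi E_\lambda+\frac{(T+\omega)^2}{2T\xi}\norm{u}_K^2\le\xi E\le(1-\eta/2)E .\qedhere
\]
\end{proof}

Let $\Pi$ be the orthogonal projection onto $\Null(A)^\perp$. Because $v$ is in the range of $A$, there is a unique $y\perp\Null(A)$ with $v=\beta Ay$. It satisfies $y^+=y+\Pi u^+$ and $E_\lambda=\frac T2\norm{y}_K^2$.

\begin{lemma}\label{lem:X}
Let $X=\frac1\alpha(y-\Pi u)'u$. Then
\[
X^+\le X-E_\lambda+2E_x+R/\sigma\qquad\text{and}\qquad|X|\le3E/\delta .
\]
\end{lemma}

\begin{proof}
Evaluate the inequality $\ell_t\le\Phi$ at $w=-\sigma y$. By \eqref{eq:ell}, \eqref{eq:Fbounds} and the definition of $\sigma$,
\[
-R_t+\frac\sigma\alpha\,y'\Delta_t\le\frac{\sigma^2}2\norm{y}^2_{LI+B}-\sigma\norm{y}_K^2\le-\frac\sigma2\norm{y}_K^2 .
\]
Dividing by $\sigma$ and summing over $t$ gives $\frac1\alpha y'(u^+-u)\le R/\sigma-E_\lambda$. Since $X^+=\frac1\alpha y'u^+$,
\[
X^+-X=\frac1\alpha y'(u^+-u)+\frac1\alpha\norm{\Pi u}^2\le\frac R\sigma-E_\lambda+2E_x .
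\]
For the second bound, we have $\norm{u}^2\le2\alpha E_x$ and $\sigma L\norm{y}^2\le\norm{y}_K^2=2E_\lambda/T$. Thus
\[
|X|\le\frac{2\sqrt{E_xE_\lambda}}{\sqrt{\alpha TL\sigma}}+2E_x\le\frac E\delta+2E\le\frac{3E}\delta ,
\]
where we used $\alpha TL\ge\mu\ge\delta$, $\sigma\ge\delta$ and $\delta\le1$.
\end{proof}

In the main theorem, a superscript $k$ denotes the value at iteration $k$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:f} and \ref{as:B} hold. Let $T\ge1$ and $p_1,\dots,p_n,q\in\{1,\dots,T\}$. Suppose that $\alpha,\beta>0$ satisfy \eqref{eq:S1} and \eqref{eq:S2} for some $\omega\ge0$ and $\eta\in(0,1)$, and let $\delta$ be given by \eqref{eq:delta}. Then along the iterates of Algorithm~\ref{alg}, the function $V=U+\frac{\eta\delta}{12}X$ satisfies
\[
\frac\eta4E^k\le V^k\le2E^k,\qquad V^{k+1}\le\Big(1-\frac{\eta\delta}{24}\Big)V^k .
\]
Hence $V^k$ converges to zero Q-linearly, and for all $k\ge0$,
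\[
\frac1{2\alpha}\norm{x^k-x^*}^2+\frac T{2\beta}\norm{\lambda^k-\lambda^*}^2\le E^k\le\frac8\eta\Big(1-\frac{\eta\delta}{24}\Big)^kE^0 .
\]
\end{theorem}

\begin{proof}
Put $\nu=\eta\delta/12$. Lemmas \ref{lem:U} and \ref{lem:X} give $|V-E|\le(1-\frac\eta2+\frac\eta4)E$, which proves the two-sided bound. They also give
\[
V^+-V\le-(\eta\mu-2\nu)E_x-\nu E_\lambda-(\eta-\nu/\sigma)R .
\]
Here $\eta\mu\ge12\nu$, $\eta\sigma\ge12\nu$ and $R\ge0$. Therefore $V^+-V\le-\nu E\le-\frac\nu2V$. The last statement follows by iterating this inequality.
\end{proof}

We first check that the theorem contains the convergence result of \cite{mw}, with $V$ in place of the weighted norm used there.

\begin{corollary}\label{cor:old}
Let $p_i=T$ for all $i$ and $q=1$. Theorem~\ref{thm:main} applies whenever, for some $\eta_0>0$,
\[
\beta\rho(A'A)<2m-\eta_0,\qquad\alpha\big(TmL/\eta_0+\rho(B)\big)\le1 .
\]
In particular, it applies to all stepsizes satisfying \eqref{eq:old}.
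\end{corollary}

\begin{proof}
Take $2\omega=T\eta_0/(2m-\eta_0)$. Then $(T+2\omega)\rho(K)<2mT$, so \eqref{eq:S2} holds for some $\eta>0$. Also $c(1)\le1$ and $c(T)\le\frac T2(1+\frac T{2\omega})=Tm/\eta_0$, which gives \eqref{eq:S1}.

Under \eqref{eq:old} we have $0<\alpha\rho(B)<1$, and Bernoulli's inequality yields
\[
1+\frac{T\alpha\rho(B)}{1-\alpha\rho(B)}\le(1-\alpha\rho(B))^{-T}<1+\frac{\eta_0\rho(B)}{L^2}.
\]
Rearranging, we find
\begin{equation}\label{eq:oldimplies}
\alpha\big(TL^2/\eta_0+\rho(B)\big)<1 .
\end{equation}
This implies the required bound on $\alpha$ because $m\le L$.
\end{proof}

Next we tune the method for a given budget per iteration.

\begin{corollary}\label{cor:budget}
Let $S$ and $P$ be positive integers that divide $T$, and let $p_i=T/S$ and $q=T/P$. Choose
\[
\tau=\min\Big\{\frac S{2L},\sqrt{\frac P{mL\chi}}\Big\},\qquad
\alpha=\frac\tau T,\qquad\beta=\frac P{8\tau\rho(A'A)},\qquad B=4\beta A'A .
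\]
Then, with $\omega=T/2$,
\begin{equation}\label{eq:N}
E^k\le16\Big(1-\frac1{384N}\Big)^kE^0,\qquad\text{where}\quad N=1+\frac\kappa S+\sqrt{\frac{\kappa\chi}P}.
\end{equation}
In particular, let $P=1$, $T=S=\lceil\sqrt{\kappa/\chi}\,\rceil$ and $0<\varepsilon\le1/2$. Then $E^k\le\varepsilon E^0$ after $O(\sqrt{\kappa\chi}\log\frac1\varepsilon)$ communication rounds and $O((\kappa+\sqrt{\kappa\chi})\log\frac1\varepsilon)$ gradient evaluations per agent.
\end{corollary}

\begin{proof}
We have $\alpha p_iL\le\frac12$ and $\alpha q\rho(B)=\frac12$. So \eqref{eq:simple} holds, and Theorem~\ref{thm:main} applies with $\eta=\frac12$. Furthermore,
\[
\frac1\mu=\frac32+\max\Big\{\frac{2\kappa}S,\sqrt{\frac{\kappa\chi}P}\Big\},\qquad
\frac1\sigma=4+\frac{8\tau L\chi}P\le4+8\sqrt{\frac{\kappa\chi}P}.
\]
Hence $1/\delta\le8N$, which proves \eqref{eq:N}. For the last choice of $S$ and $P$, we have $N\le3\sqrt{\kappa\chi}$ and $SN\le3(\kappa+\sqrt{\kappa\chi})$.
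\end{proof}

\begin{remark}\label{rem:fresh}
For $p_i=q=1$, take $\omega=0$, so that $c(1)=1$. Then $\alpha\le1/(L+\rho(B))$ and $\beta A'A\preceq mI+B$ give linear convergence for every $T$, with $\eta=1/(T+1)$. This includes the choice $B=\beta A'A$ of the method of multipliers. Under $\beta A'A\preceq(1-\eta)(mI+B)$, the margin is $\eta$ for all $T$.
\end{remark}

\begin{remark}
Agents with smoother functions can compute less. In the last part of Corollary~\ref{cor:budget}, let agent $i$ use $p_i=\min\{T,\lfloor L/L_i\rfloor\}$. Condition \eqref{eq:simple} still holds and $\delta$ is unchanged. Agent $i$ then evaluates at most $1+2TL_i/L$ gradients per iteration, and $O((L_i/m+\sqrt{\kappa\chi})\log\frac1\varepsilon)$ in total.
\end{remark}

\begin{remark}
The refreshes need not be periodic. Periodicity was used only to bound the block lengths in Lemma~\ref{lem:inner}, and for the length of the first block in \eqref{eq:R}. Suppose that everything is refreshed at $t=0$, and that gradients and messages are used for at most $p_i$ and $q$ steps, respectively. The refresh times may otherwise be arbitrary and may change with $k$. Then Theorem~\ref{thm:main} holds with the same proof, provided that $p$ and $q$ are replaced by $1$ in \eqref{eq:S2}. Condition \eqref{eq:simple} remains sufficient.
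\end{remark}

\section{Worst-Case Examples}

We now test the bounds on quadratic problems for which the iteration can be solved exactly. In this section $L_i=L$ and $p_i=p$ for all $i$, and $S=T/p$ and $P=T/q$ are integers. Fix the graph and the parameters of the algorithm. The worst-case rate $r$ is the supremum of
\[
\limsup_{k\to\infty}\big(\norm{x^k-x^*}+\norm{\lambda^k-\lambda^*}\big)^{1/k}
\]
over all $x^0$ and all functions satisfying Assumption~\ref{as:f}.

\begin{proposition}\label{prop:lower}
On every connected graph, if $r<1$, then the following hold.
\begin{enumerate}
\item[(i)] $1-r\le\alpha Tm<2S/\kappa$.
\item[(ii)] If $B$ commutes with $A'A$, then $1-r\le2\sigma$.
\item[(iii)] Suppose in addition that one of $p,q$ divides the other and that $\alpha(pL+q\rho(B))\le1$. Then $1-r\le6/N$ whatever the value of $\beta$, with $N$ as in \eqref{eq:N}.
\end{enumerate}
\end{proposition}

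\begin{proof}
(i) Take $f(x)=\frac h2\norm{x}^2$ with $h\in[m,L]$, and $0\ne x^0\in\Null(A)$. Then $\lambda^k=0$ and $x^{k+1}=(1-\alpha ph)^Sx^k$. The case $h=L$ forces $\alpha pL<2$. The case $h=m$ gives $r\ge|1-\alpha pm|^S\ge1-\alpha Tm$.

(ii) Let $w\perp\Null(A)$ be a common eigenvector of $B$ and $K$, with eigenvalues $b\ge0$ and $\gamma>0$. For real numbers $\hat u^0$ and $\hat y^0$, take
\[
f(x)=\tfrac h2\norm{x}^2+\gamma\hat y^0\,w'x,\qquad x^0=\hat u^0w .
\]
Then $x^*=0$ and $\lambda^*=-\beta\hat y^0Aw$. The errors stay of the form $u=\hat uw$ and $y=\hat yw$, and they start from the arbitrary pair $(\hat u^0,\hat y^0)$.

The inner loop is linear in the deviation from its stationary point $-\gamma\hat y/(h+b)$. Write the factor by which it multiplies this deviation as $1-\phi\,(h+b)$. The number $\phi=\phi(h,b)$ does not depend on $\gamma$. One iteration is then
\[
\hat u^+=\hat u-\phi\big((h+b)\hat u+\gamma\hat y\big),\qquad\hat y^+=\hat y+\hat u^+ .
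\]
Its characteristic polynomial is
\[
\pi(z)=z^2-\big(2-\phi\,(h+b+\gamma)\big)z+1-\phi\,(h+b).
\]
Both roots $z_1,z_2$ have modulus at most $r<1$. So $\pi(1)>0$ and $\pi(-1)>0$, which means that
\begin{equation}\label{eq:stab}
\phi>0,\qquad\phi\,\big(2(h+b)+\gamma\big)<4 .
\end{equation}
In the logarithmic derivative of $\pi$ at $z=1$, the number $\phi$ cancels:
\[
1+\frac{h+b}\gamma=\frac1{1-z_1}+\frac1{1-z_2}\le\frac2{1-r}.
\]
Choosing $h=L$ and an eigenvector with $\gamma/(L+b)=\sigma$ proves (ii).

(iii) Let $\phi_0=\alpha p\sum_{j=0}^{S-1}(1-\alpha pm)^j$, so that $0<\phi_0\le\alpha T$. The example in (i) gives $1-r\le\phi_0m$. We claim that $\phi(m,b)\ge\phi_0/(2P)$ for every eigenvalue $b$ of $B$.

Suppose first that $q=lp$ for an integer $l$, and put $g=1-\alpha pm$. By assumption $\alpha qb\le g\le1$. Between two communications the deviation is multiplied by
\[
\zeta=1-\psi\,(m+b)=g^l-\psi b,\qquad\text{where}\quad\psi=\alpha p\sum_{j=0}^{l-1}g^j\ge\frac{\phi_0}P .
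\]
The weighted AM--GM inequality gives $g^j\le1-\frac jl+\frac jlg^l$ for $1\le j\le l$. Hence
\[
\psi b\le\frac1l\sum_{j=1}^lg^j\le\frac{1+g^l}2 ,
\]
and $-\frac12\le\zeta\le1$. For such $\zeta$, every nonempty partial sum of $1+\zeta+\zeta^2+\cdots$ is at least $\frac12$. Therefore $\phi=\psi\sum_{j=0}^{P-1}\zeta^j\ge\psi/2$.

If instead $p=lq$, exchange the roles of $(p,m)$ and $(q,b)$. The same argument gives $\phi\ge\psi/2$, now with $\psi\ge\alpha q=\alpha T/P\ge\phi_0/P$. This proves the claim.

Apply \eqref{eq:stab} with $h=m$ and $\gamma=\rho(K)$. We get $\rho(K)<8P/\phi_0$, and so $\sigma\le s(K)/L<8P/(\phi_0L\chi)$. Together with (ii), this gives
\[
(1-r)^2\le\phi_0m\cdot2\sigma\le\frac{16P}{\kappa\chi}.
\]
We also have $1-r\le1$ and $1-r\le\alpha Tm\le S/\kappa$. Hence $(1-r)N\le1+1+4$.
\end{proof}

Part (i) holds for every $B$ and all convergent stepsizes. It shows that with one gradient per iteration, as in \cite{mw}, order $\kappa$ iterations are unavoidable. It also shows that order $\sqrt{\kappa/\chi}$ gradients per iteration, the number used in Corollary~\ref{cor:budget}, are necessary to converge in $O(\sqrt{\kappa\chi})$ iterations.

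For the rest of this section, let $B$ commute with $A'A$. Under the hypotheses of Theorem~\ref{thm:main} with $\omega\le T$, we have $\mu\ge\frac13\min\{1,\alpha Tm\}$. The theorem and parts (i) and (ii) then give
\[
\frac{\eta\delta}{48}\le1-r\le3\delta .
\]
So for a fixed margin, $\delta$ determines the worst-case speed up to a constant factor on every graph. Part (iii) shows that, under its hypotheses, no other tuning improves the order of \eqref{eq:N}.

Under the earlier conditions \eqref{eq:old}, inequality \eqref{eq:oldimplies} gives $\alpha Tm<2/\kappa^2$, and $\sigma\le s(K)/L<2/(\kappa\chi)$. Therefore
\[
\frac1{1-r}\ge\max\Big\{\frac{\kappa^2}2,\frac{\kappa\chi}4\Big\}\qquad\text{for every }T .
\]
Our rates thus require the larger stepsizes. They cannot be obtained by a finer analysis within \eqref{eq:old}.

The same examples show that the stepsize conditions leave little room. If $\alpha(pL+q\rho(B))<2$, then \eqref{eq:S1} holds for large $\omega$ and \eqref{eq:S2} holds for small $\beta$. When $p=q$ this bound on $\alpha$ is also necessary, because $z_1z_2=(1-\alpha p(h+b))^S$. For the dual stepsize, take $p=q=1$ and $\alpha\le1/(L+\rho(B))$. Then $\phi(m,b)\to1/(m+b)$ as $T\to\infty$. By \eqref{eq:stab}, convergence for all $T$ requires $\beta A'A\preceq2(mI+B)$, which is within a factor of two of Remark~\ref{rem:fresh}.

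\section{Final Remarks}

We have extended the linear convergence theorem of \cite{mw} to larger stepsizes and to arbitrary refresh schedules, with a rate that is matched by quadratic examples. Fresh gradients divide the term $\kappa$ in the iteration count by their number. Fresh messages divide the term $\sqrt{\kappa\chi}$ by the square root of their number. With enough of both, the error contracts by an absolute constant in each iteration, as it does for the method of multipliers with a large penalty. With one message per iteration and enough local steps, the communication complexity is optimal.

The results have three limits. The total number of gradients is at least of order $\kappa$, and Proposition~\ref{prop:lower} shows that this is a property of the algorithm. The choice $B=\beta A'A$ with large $\beta$, recommended in a remark of \cite{mw}, forces $\omega$ to be of order at most $q$ in \eqref{eq:S2}. It then costs a smaller primal stepsize when $p\gg q$, which is why Corollary~\ref{cor:budget} uses $B=4\beta A'A$. Finally, the numerical constants have not been optimized. It would be interesting to extend the analysis to stochastic gradients and to dual updates that are not synchronized across edges.

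\end{document}
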